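# Eigenvalue distributions of large Euclidean matrices for waves: lower bounds for arbitrary arrangements of scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the spectra of the sinc and cosc matrices of three-dimensional scalar waves can be narrowed by choosing the positions of $N$ points in a large container of size $L$. For $N\gg k_0L$ we prove that no arrangement has, to leading order, a smaller eigenvalue variance than a suitable random cloud. We also prove the Cauchy law for the cosc matrix of a dilute, optically thick, uniform random cloud. After averaging over a narrow band of wave numbers, this law holds for every optically thick arrangement of points that are many wavelengths apart.

## 1. Introduction

Euclidean matrices, whose elements depend on the positions of pairs of points [1], describe the collective modes of point scatterers. For scalar waves of wave number $k_0=2\pi/\lambda_0$ and $N$ distinct points $\mathbf r_i\in\mathbb R^3$ at mutual distances $r_{ij}$, the relevant matrices are

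$$
S_{ij}=\frac{\sin k_0r_{ij}}{k_0r_{ij}},\qquad C_{ij}=(1-\delta_{ij})\frac{\cos k_0r_{ij}}{k_0r_{ij}},\qquad \hat G=\hat C+\mathrm i(\hat S-\hat{\mathbb I}),
$$

with $S_{ii}=1$. The sinc matrix $\hat S$ governs collective decay, and the cosc matrix $\hat C$ governs collective frequency shifts.

Skipetrov and Goetschy [2] studied these matrices for independent uniform points in a cube of side $L$, at density $\rho=N/L^3$. They identified $\beta\simeq2.8N/(k_0L)^2$ as the variance of the eigenvalues of both $\hat S$ and $\hat C$. An approximation based on free probability gave the Marchenko–Pastur law for $\hat S$, which matched simulations only for $\beta<1$. It also gave the Cauchy law for $\hat C$ when $\rho\lambda_0^3\ll1$ and $\beta\gg1$. The approximation was developed further in [3]. Later work treats Gaussian clouds [4], the dense limit [5], and the scaling of the largest decay rate in clouds and lattices [6].

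The purpose of this paper is to find how far these distributions can be changed when the points are placed at will. The variance of the eigenvalues of $\hat S$ is of particular interest, because a fully excited sample starts a superradiant burst exactly when it exceeds one [7, 8]. It has been computed for lattices [9]. Since $S_{ij}$ vanishes whenever $r_{ij}$ is a multiple of $\lambda_0/2$, one might expect that a careful design can reduce it substantially.

The only previous general obstruction known to us is Welch's bound [10]: with $M$ radiating modes, the variance is at least $N/M-1$. A bound of this type was obtained for waveguides in [11]. It says nothing for $N\le M$. We show that in a ball the term $-1$ can be removed, and we find the sharp constant for every container.

Our variance bound uses the linear programming method for energy minimization [12]. The auxiliary function comes from Newton's theorem, as in the Lieb–Narnhofer bound for jellium [13], but applied in Fourier space. Our proof of the Cauchy law starts from the phase of the multiple-scattering determinant, familiar from the Friedel sum rule and Lloyd's formula [14]. Analyticity is known to produce Cauchy laws in other spectral problems [15].

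## 2. Summary of main results

The variances of the eigenvalues of a given arrangement are

$$
\operatorname{var}\hat S=\frac1N\sum_{i\ne j}S_{ij}^2,\qquad \operatorname{var}\hat C=\frac1N\sum_{i\ne j}C_{ij}^2 .
$$

For a probability measure $\mu$, let $I(\mu)=\iint|\mathbf r-\mathbf r'|^{-2}\,d\mu\,d\mu$. Fix a compact set $K$ for which $E(K)=\min I(\mu)$, taken over probability measures on $K$, is finite. The minimizer $\mu_K$ is unique [16]. The container is the dilated set $LK$. Angular brackets denote averages over random positions.

- **Theorem 1 (section 4).** Let $k_0L\to\infty$ and $N/(k_0L)\to\infty$, and let $\hat X$ be $\hat S$ or $\hat C$. The infimum over all arrangements of $N$ points in $LK$ is
$$
\inf\operatorname{var}\hat X=(1+o(1))\,\beta_K,\qquad \beta_K=\frac{E(K)\,N}{2(k_0L)^2}.
$$
Independent points with profile $\mu_K$ attain this value on average. For a ball of radius $R$, $\beta_K=N/(k_0R)^2$. More generally, if the empirical measure of the $\mathbf r_i/L$ tends to $\mu$, then
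$$
\liminf\,\frac{(k_0L)^2}{N}\operatorname{var}\hat X\ge\frac{I(\mu)}2. \tag{1}
$$

  Thus the parameter $\beta$ of [2] is a lower bound for *every* arrangement that fills the cube evenly. The condition on $N$ cannot be dropped, because a chain of spacing $\lambda_0/2$ has about $k_0L/\pi$ points and $\operatorname{var}\hat S=0$.

- **Theorem 2 (section 4).** For $N$ points in a bounded region $V$ of volume $N/\rho$, put $\nu=\sum_j\delta_{\mathbf r_j}-\rho\mathbf 1_V$ and
$$
D=\frac1N\iint\operatorname{sinc}^2(k_0|\mathbf r-\mathbf r'|)\,d\nu\,d\nu .
$$
This measures the effect of discreteness, and $\langle D\rangle=1-\langle S_{12}^2\rangle$ for independent uniform points. Every arrangement obeys
$$
D\ge1-\sqrt{2\rho\lambda_0^3/\pi}.
$$
The exponent is optimal: at every sufficiently low density, large lattices of parallel half-wavelength chains have $D\le1-0.21\sqrt{\rho\lambda_0^3}$.

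- **Theorem 3 (section 5).** Let the points be independent with the optimal profile for a ball, proportional to $(R^2-r^2)^{-1/2}$. If $k_0R\to\infty$ and $N/(k_0R)^2\to\beta\in(0,\infty)$, the eigenvalue distribution of $\hat S$ converges in probability to the Marchenko–Pastur law of mean $1$ and variance $\beta$. This includes all $\beta>1$.

For the remaining results we let the wave number $k$ vary around $k_0$. Fix a $C^2$ probability density $w$ supported in $[-1,1]$, and let $0<\Delta\le k_0/2$. An overline denotes the average over $k$ with weight $\Delta^{-1}w((k-k_0)/\Delta)$. Equivalently, it averages over a small common dilation of all positions. Define

$$
\varepsilon_\Delta=\frac1N\sum_{i\ne j}\frac1{(k_0r_{ij})^2(1+\Delta^2r_{ij}^2)},\qquad F_0(x)=\frac12+\frac{\arctan x}\pi .
$$

We write $\varepsilon_0$ for the same sum at $\Delta=0$, and $F_k(\lambda)$ for the fraction of eigenvalues of $\hat C(k)$ not exceeding $\lambda$. Constants implied by $\lesssim$ depend at most on $w$.

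- **Theorem 4 (section 6).** For every arrangement and every real $x$, the eigenvalues $\lambda_n$ of $\hat G(k)$ satisfy
$$
\left|\,\overline{\frac1N\sum_nF_0\!\left(\frac{x/k-\operatorname{Re}\lambda_n}{1+\operatorname{Im}\lambda_n}\right)}-\overline{F_0(x/k)}\,\right|\lesssim\varepsilon_\Delta .
$$

- **Theorem 5 (section 7).** For every arrangement in a ball of radius $R\ge1/k_0$,
$$
\frac1{1+\varepsilon_0}\lesssim\sup_\lambda\left|\overline{F_k(\lambda)}-F_0(\lambda)\right|\lesssim\frac{(k_0R)^2}N+\frac\Delta{k_0}+\varepsilon_\Delta .
$$
If all $r_{ij}\ge d\ge2/k_0$ and $\Delta=k_0(k_0d)^{-3/2}$, the right-hand side is $\lesssim(k_0R)^2/N+(k_0d)^{-3/2}$.

- **Theorem 6 (section 7).** For independent uniform points in a cube with $k_0L\ge2$, no average over $k$ is needed. With $\beta=2.8N/(k_0L)^2$,
$$
\frac1{1+\beta}\lesssim\sup_\lambda\left|\langle F_{k_0}(\lambda)\rangle-F_0(\lambda)\right|\lesssim\frac1\beta+\sqrt{\rho\lambda_0^3}.
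$$
The eigenvalue distribution of $\hat C$ converges in probability to the Cauchy law whenever $\beta\to\infty$ and $\rho\lambda_0^3\to0$, at any relative speed.

## 3. General framework

In sections 3–5 we write $k$ for $k_0$. Let $e_{\mathbf r}(\mathbf n)=\exp(\mathrm ik\,\mathbf n\cdot\mathbf r)$. This is a unit vector in $L^2$ of the unit sphere with normalized measure, and $\hat S$ is the Gram matrix of the $e_{\mathbf r_j}$.

These vectors are linearly independent. To see this, continue a vanishing combination to $\mathbf n=\mathbf a\cosh\tau+\mathrm i\mathbf b\sinh\tau$, with $\mathbf a,\mathbf b$ orthonormal and the $\mathbf b\cdot\mathbf r_j$ distinct. One term then dominates as $\tau\to\infty$. Hence $\hat S>0$, and the eigenvalues of $\hat G$ have imaginary parts greater than $-1$.

Let $P_l$ project onto the $l^2$ spherical harmonics of degree less than $l$. For each $\epsilon>0$ there are $c,c'>0$ such that

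$$
\|(1-P_l)e_{\mathbf r}\|\le c'e^{-cl}\qquad\text{for }l\ge(1+\epsilon)kr. \tag{2}
$$

Indeed, the $n$th Chebyshev coefficient of $t\mapsto e^{\mathrm ikrt}$ is at most $2e^{kr\sinh a-na}$ in modulus for any $a>0$, and we choose $a$ with $\sinh a<(1+\epsilon)a$.

By interlacing, moving one point changes the eigenvalue distribution function of $\hat S$ or $\hat C$ by at most $1/N$. For independent points, the bounded differences inequality [17] then bounds the probability of a deviation $t$ from the mean, at any given $\lambda$, by $2e^{-2Nt^2}$. It therefore suffices to prove convergence of mean distributions.

We say that $f$ has *spectral density* $\phi$ if $f(\mathbf r)=(8\pi)^{-1}\int\phi(\mathbf q)e^{\mathrm i\mathbf q\cdot\mathbf r}d^3q$. When $\phi$ is nonnegative and integrable, $f$ is of positive type: $\iint f(\mathbf r-\mathbf r')\,d\nu\,d\nu\ge0$ for every finite signed measure $\nu$. Radial integration shows that

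$$
f_k(r)=\frac{\sin^2kr}{r^2}\quad\text{has spectral density}\quad\frac{\mathbf 1_{q<2k}}q. \tag{3}
$$

**Lemma.** For $0<s<k$, put $\chi=\operatorname{sinc}^2(sr)$ and

$$
p_s=\frac{1-\chi}{2r^2},\qquad h_S=f_k-\chi f_{k-s},\qquad h_C=\frac{\cos^2kr-\chi\cos^2[(k+s)r]}{r^2},
$$

extended continuously to $r=0$. Then $p_s$, $h_S-p_s$ and $h_C-p_s$ are of positive type.

*Proof.* By (3), $\chi$ is the Fourier transform of the radial probability density $m=\mathbf 1_{q<2s}/(8\pi s^2q)$. Newton's theorem gives its potential $u=m*q^{-1}$:

$$
\frac1q-u(q)=\frac1q\left(1-\frac q{2s}\right)^2\mathbf 1_{q<2s},\qquad u(0)=\frac1s .
$$

Radial integration shows that $1/q-u\ge0$ is the spectral density of $p_s$.

The spectral density of $\chi f_t$ is $u_t=m*(\mathbf 1_{q<2t}/q)$. It satisfies $0\le u_t\le u$, equals $u$ for $q<2(t-s)$, and vanishes for $q>2(t+s)$.

Hence $h_S-p_s$ has density $u-u_{k-s}\ge0$ for $q<2k$ and zero for $q>2k$. Similarly, $h_C-p_s=p_s-f_k+\chi f_{k+s}$ has density zero for $q<2k$ and $u_{k+s}\ge0$ for $q>2k$. ∎

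## 4. Variance of the eigenvalues of the sinc and cosc matrices

### 4.1. The minimal variance

We have $h_S\le\sin^2(kr)/r^2$ and $h_C\le\cos^2(kr)/r^2$. At the origin, $h_S(0)=2ks-s^2$ and $h_C(0)=2ks+\frac43s^2$, and both are at most $4ks$. The lemma therefore gives, for $X=S$ or $C$,

$$
Nk^2\operatorname{var}\hat X\ge\sum_{i,j}h_X(r_{ij})-Nh_X(0)\ge\sum_{i,j}p_s(r_{ij})-4Nks .
$$

In terms of the empirical measure $\mu_N$ of the points,

$$
\boxed{\ \frac{k^2}N\operatorname{var}\hat X\ \ge\ \iint p_s(|\mathbf r-\mathbf r'|)\,d\mu_N\,d\mu_N-\frac{4ks}N\ } \tag{4}
$$

for every arrangement and every $0<s<k$. In Welch's argument, restoring the diagonal terms costs $k^2$ per point. Here it costs only $4ks$.

To prove Theorem 1, set $L=1$ and suppose that $\mu_N\to\mu$. For fixed $s$, the function $p_s$ is bounded and continuous, and the last term of (4) tends to zero. The lower limit of the left-hand side is thus at least $\iint p_s\,d\mu\,d\mu$. As $s\to\infty$, the nonnegative functions $p_s$ tend to $1/(2r^2)$, and to $+\infty$ at $r=0$. Fatou's lemma gives (1). Probability measures on $K$ form a weakly compact set, so $\inf\operatorname{var}\hat X\ge(1-o(1))\beta_K$.

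For the converse we use the Fourier form of the energy, $I(\mu)=(4\pi)^{-1}\int|\tilde\mu(\mathbf q)|^2\,d^3q/q$ [16]. Together with (3), it shows that

$$
\iint f_k\,d\mu\,d\mu\ \text{ increases to }\ \tfrac12I(\mu)\quad\text{as }k\to\infty. \tag{5}
$$

For independent points of law $\mu$ with $I(\mu)<\infty$,

$$
\langle\operatorname{var}\hat S\rangle=\frac{N-1}{k^2}\iint f_k\,d\mu\,d\mu,\qquad\langle\operatorname{var}\hat S\rangle+\langle\operatorname{var}\hat C\rangle=\frac{N-1}{k^2}I(\mu).
$$

Both averages are therefore asymptotic to $NI(\mu)/2k^2$. Taking $\mu=\mu_K$ gives the upper bound.

For the unit ball, $\mu_K$ has the classical density [16]

$$
\rho_*(\mathbf r)=\frac1{\pi^2\sqrt{1-r^2}} .
$$

Indeed, its integral along every chord is $1/\pi$ (see [18] for functions with this property). In polar coordinates centred at any point $\mathbf r$ of the ball, this gives $\int\rho_*(\mathbf r')|\mathbf r-\mathbf r'|^{-2}d^3r'=2$. Hence $I(\mu)=2+I(\mu-\rho_*)\ge2$ for every $\mu$ of finite energy on the ball. Thus $E(K)=2$, which completes the proof of Theorem 1.

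### 4.2. What can be gained at finite density

Let $g=\chi f_{k-s}\ge0$. Then $\int g\,d^3r=\pi^2u_{k-s}(0)\le\pi^2/s$, and $f_k-g$ is of positive type by the lemma. Dropping nonnegative terms, we find

$$
Nk^2D\ge\iint g\,d\nu\,d\nu\ge N(k-s)^2-\frac{2\pi^2N\rho}s .
$$

The choice $s=\pi\sqrt{\rho/k}$ yields $D\ge1-4\pi\sqrt{\rho/k^3}$, which is the bound of Theorem 2. If this $s$ is not less than $k$, the bound is negative and holds because $D\ge0$.

For the example, take the lattice with spacings $(b,b,\pi/k)$. Then $\rho=k/\pi b^2$ and $\rho\lambda_0^3=8\pi^2/(kb)^2$. Let $V$ be a block of $n\times n\times n$ cells, each centred on a point.

We have $\tilde\nu=\sigma(1-\varphi)$, where $\sigma=\sum_je^{-\mathrm i\mathbf q\cdot\mathbf r_j}$ and $\varphi$ is the Fourier transform of the uniform probability on a cell. The function $|1-\varphi|^2/q$ is continuous, vanishes at the origin, and equals $1/Q$ at each nonzero reciprocal lattice vector $\mathbf Q$. As $n\to\infty$, the product of Fejér kernels $|\sigma|^2/N$ tends to $(2\pi)^3\rho\sum_{\mathbf Q}\delta_{\mathbf Q}$. By (3),

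$$
\limsup_{n\to\infty}D\le\frac{\pi^2\rho}{k^2}\sum_{0<Q\le2k}\frac1Q=\frac1{2kb}\sum_{\substack{\mathbf m\in\mathbb Z^2\\0<|\mathbf m|\le kb/\pi}}\frac1{|\mathbf m|}+\frac\pi{(kb)^2}.
$$

A disc of radius $T$ contains $\pi T^2+O(T^{2/3})$ integer points. Partial summation then gives $\sum_{0<|\mathbf m|\le T}|\mathbf m|^{-1}=2\pi T+Z+o(1)$. Here $Z=4\zeta(\frac12)L(\frac12,\chi_{-4})=-3.900\ldots$ is the analytically continued lattice sum. Consequently, as $kb\to\infty$,

$$
\limsup_{n\to\infty}D\le1-\frac{1.950\ldots+o(1)}{kb}=1-(0.219\ldots+o(1))\sqrt{\rho\lambda_0^3}.
$$

This completes the proof of Theorem 2.

## 5. Eigenvalue distribution of the sinc matrix for the optimal cloud

We prove Theorem 3 by the resolvent method for sums of independent rank-one matrices [19]. Set $R=1$, and condition $\rho_*$ on the set where $\rho_*\le\sqrt k$. This changes $o(N)$ points on average and so does not affect the limit. For large $k$, the new density is at most $2\sqrt k$ and at most $(1+o(1))\rho_*$.

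By (2) we can choose $l=(1+o(1))k$ so that $\psi_{\mathbf r}=P_le_{\mathbf r}$ has norm $1-o(1)$ uniformly in the ball. The Gram matrix of the $\psi_j=\psi_{\mathbf r_j}$ differs from $\hat S$ by a nonnegative matrix of trace $o(N)$, so it has the same limiting distribution. We work on the range of $P_l$, of dimension $M=l^2$, and write $\|\cdot\|_1$ for the trace norm.

The covariance $\Sigma=\langle\psi\psi^\dagger\rangle$ has trace $1-o(1)$. By (5) and $I(\rho_*)=2$, it also satisfies $\operatorname{Tr}\Sigma^2\le\langle S_{12}^2\rangle\le(1+o(1))/M$. Hence

$$
\|\Sigma-\mathbb I/M\|_1^2\le M\operatorname{Tr}\Sigma^2-2\operatorname{Tr}\Sigma+1\to0. \tag{6}
$$

Fix $t>\sqrt{2\beta}$, and let $B=(t+\sum_j\psi_j\psi_j^\dagger)^{-1}$. Superscripts indicate omitted terms, so that $\|B-B^{(j)}\|_1\le1/t$. Put $B_*=\langle B^{(1)}\rangle$ and $a(\mathbf r)=\psi_{\mathbf r}^\dagger B_*\psi_{\mathbf r}\ge0$.

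For fixed $\mathbf r$, omitting a point $j\ge2$ changes $\psi_{\mathbf r}^\dagger B^{(1)}\psi_{\mathbf r}$ by at most $|\psi_j^\dagger v|^2$. Here $v=B^{(1,j)}\psi_{\mathbf r}$ is independent of $\mathbf r_j$, and $\|v\|\le1/t$. The Stein–Tomas theorem [20] states that

$$
\int_{\mathbb R^3}|e_{\mathbf r'}^\dagger v|^4\,d^3r'\lesssim k^{-3}\|v\|^4 .
$$

By the Efron–Stein inequality [17], the variance of $\psi_{\mathbf r}^\dagger B^{(1)}\psi_{\mathbf r}$ is therefore $\lesssim Nk^{-5/2}t^{-4}$. This tends to zero uniformly in $\mathbf r$.

We may thus replace the denominators by $1+a(\mathbf r_j)$ when averaging the identity

$$
\mathbb I=tB+\sum_j\frac{\psi_j\psi_j^\dagger B^{(j)}}{1+\psi_j^\dagger B^{(j)}\psi_j}.
$$

The result is $\|(t+T)B_*-\mathbb I\|_1=o(N)$, where $T=N\langle\psi\psi^\dagger/(1+a)\rangle\ge0$.

Let $\gamma>0$ solve $1/\gamma=t+\beta/(1+\gamma)$, and put $y=\|B_*-\gamma\mathbb I\|_1/M$. From (6) we obtain

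$$
\langle|a-\gamma|\rangle\le y+o(1),\qquad\Big\|T-\frac\beta{1+\gamma}\mathbb I\Big\|_1\le N\langle|a-\gamma|\rangle+o(N).
$$

The resolvent identity now gives $y\le\beta y/t^2+o(1)$, so $y\to0$.

Thus $\langle\operatorname{Tr}B\rangle/M\to\gamma$ for all $t>\sqrt{2\beta}$. The equation for $\gamma$ is the Marchenko–Pastur equation for $N=\beta M$ isotropic unit vectors in dimension $M$. The Gram matrix has the same nonzero eigenvalues as $\sum_j\psi_j\psi_j^\dagger$, and Theorem 3 follows.

## 6. Eigenvalue distribution of the complex expc matrix

We now fix the points and let the wave number $\zeta=k+\mathrm i\kappa$ be complex, with $k>0$ and $\kappa\ge0$. Define

$$
A_{ij}(\zeta)=\frac{e^{\mathrm i\zeta r_{ij}}}{r_{ij}}\quad(i\ne j),\qquad A_{ii}(\zeta)=\mathrm i\zeta .
$$

On the real axis, $\hat A=k(\hat G+\mathrm i\hat{\mathbb I})$. The matrix $(\hat A-\hat A^\dagger)/2\mathrm i$ has elements $ke^{-\kappa r_{ij}}\operatorname{sinc}(kr_{ij})$. It is nonnegative because both factors are of positive type. The eigenvalues $a_n$ of $\hat A$ therefore lie in the closed upper half-plane.

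For $z=x-\mathrm i\eta$ with $\eta>0$, put

$$
\theta(\zeta)=\frac1{\pi N}\sum_n\arg(a_n-z),\qquad\theta_0(\zeta)=\frac1\pi\arg(\mathrm i\zeta-z),
$$

with all arguments in $(0,\pi)$. We have $\pi N\theta=\operatorname{Im}\operatorname{Tr}\log(\hat A-z)$ for the principal logarithm. Hence $\theta-\theta_0$ is harmonic in $\zeta$, up to and including the real axis.

We first bound it pointwise. If $a$ and $a+\xi$ lie in the upper half-plane, then

$$
\left|\arg(a+\xi)-\arg a-\operatorname{Im}(\xi/a)\right|\le15|\xi/a|^2 . \tag{7}
$$

For $|\xi/a|\le\frac12$ this follows from the series for the logarithm. Otherwise the left-hand side is at most $\pi+|\xi/a|\le(4\pi+2)|\xi/a|^2$.

Apply (7) with $a=\mathrm i\zeta-z$, so that $|a|\ge k$, and with $\xi_n=a_n-\mathrm i\zeta$. The linear terms cancel because $\sum_n\xi_n=0$. Schur's inequality bounds $\sum_n|\xi_n|^2$ by $\sum_{i\ne j}|A_{ij}|^2$. For $k\ge k_0/2$ this gives

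$$
|\theta-\theta_0|\lesssim\mathcal E(\kappa),\qquad\mathcal E(\kappa)=\frac1N\sum_{i\ne j}\frac{e^{-2\kappa r_{ij}}}{(k_0r_{ij})^2}. \tag{8}
$$

No bound on the norm of $\hat G$ is required.

In a thick sample (8) is useless at $\kappa=0$, so we use harmonicity to reach the real axis. Let $U(\kappa)$ be the average of $(\theta-\theta_0)(k+\mathrm i\kappa)$ over the window in $k$. Then $|U|\lesssim\mathcal E$. Laplace's equation and two integrations by parts in $k$ give $|U''|\lesssim\mathcal E/\Delta^2$. We insert these bounds in the identity

$$
U(0)=2U(\Delta)-U(2\Delta)+\int_0^{2\Delta}\min(\kappa,2\Delta-\kappa)\,U''(\kappa)\,d\kappa .
$$

Both $e^{-2\Delta r}$ and $\Delta^{-2}\int_0^{2\Delta}\kappa e^{-2\kappa r}d\kappa$ are $\lesssim(1+\Delta^2r^2)^{-1}$. Therefore

$$
\left|\,\overline{\theta(k)}-\overline{F_0\big(x/(k+\eta)\big)}\,\right|\lesssim\varepsilon_\Delta, \tag{9}
$$

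uniformly in $x$ and $\eta$. Letting $\eta\to0$ proves Theorem 4. In words, when $\varepsilon_\Delta$ is small the Lorentzian lines of the collective modes add up, on average, to the line of an isolated scatterer.

## 7. Eigenvalue distribution of the cosc matrix

### 7.1. Arbitrary arrangements

To pass from $\hat G$ to $\hat C$ we remove $\hat S$, which has only about $(k_0R)^2$ appreciable eigenvalues.

For the upper bound in Theorem 5 we may assume $\varepsilon_\Delta\le1$. Since $r_{ij}\le2R$, this implies $N\le9(k_0R)^4$. Apply (2) with $l$ a sufficiently large constant multiple of $k_0R$. Throughout the window we obtain

$$
\hat S=\hat S_0+\hat S_1,\qquad\hat S_0,\hat S_1\ge0,\qquad\operatorname{rank}\hat S_0\lesssim(k_0R)^2,\qquad\operatorname{Tr}\hat S_1\le N^{-2}.
$$

Take $\eta=k_0/N^2$. We go from $k\hat C-z$ to $\hat A-z$ by adding, one at a time, the terms $\mathrm ivv^\dagger$ in the spectral decompositions of $\mathrm ik\hat S_0$ and $\mathrm ik\hat S_1$. Each intermediate matrix $Y$ satisfies $(Y-Y^\dagger)/2\mathrm i\ge\eta$. Thus $\operatorname{Im}v^\dagger Y^{-1}v\le0$ and $\|Y^{-1}\|\le1/\eta$. For $0\le\tau\le1$, the ratio

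$$
\frac{\det(Y+\mathrm i\tau vv^\dagger)}{\det Y}=1+\mathrm i\tau\,v^\dagger Y^{-1}v
$$

has real part at least one. The sum of the arguments of the eigenvalues is continuous in $\tau$, so each step changes it by at most $\min(\pi/2,\|v\|^2/\eta)$. Denoting the eigenvalues of $\hat C(k)$ by $c_n$, we conclude that

$$
|\theta(k)-\theta_C(k)|\lesssim\frac{(k_0R)^2}N,\qquad\theta_C(k)=\frac1N\sum_nF_0\!\left(\frac{x-kc_n}\eta\right). \tag{10}
$$

It remains to remove the smoothing. With $h=k_0/N$, the inequality $F_0(-N)\le1/N$ gives

$$
F_k\!\left(\frac{x-h}k\right)-\frac1N\le\theta_C(k)\le F_k\!\left(\frac{x+h}k\right)+\frac1N. \tag{11}
$$

Given $\lambda$, let $x_\pm=k_0\lambda\pm(\Delta|\lambda|+h)$. Then $(x_+-h)/k\ge\lambda\ge(x_-+h)/k$ throughout the window. The function $F_0$ is Lipschitz and satisfies $|F_0(\tau\lambda)-F_0(\lambda)|\le|\ln\tau|$ for $\tau>0$. Hence

$$
\left|F_0\big(x_\pm/(k+\eta)\big)-F_0(\lambda)\right|\lesssim\Delta/k_0+1/N .
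$$

Using (9)–(11) at $x=x_\pm$ proves the upper bound.

For the lower bound, note that $\operatorname{var}\hat C(k)\le4\varepsilon_0$ in the window. The averaged distribution thus has mass at most $4\varepsilon_0/t^2$ on $|\lambda|\ge t$. The Cauchy law has mass at least $1/(2t)$ there when $t\ge1$. Taking $t=16(1+\varepsilon_0)$ shows that the distribution functions differ somewhere by at least $1/(8t)$.

Finally, suppose that all $r_{ij}\ge d$. Each point then has at most $27(r/d)^3$ neighbours within distance $r$. Partial summation gives

$$
\varepsilon_\Delta\lesssim\frac1{k_0^2d^3\Delta},\qquad\varepsilon_0\lesssim\frac R{k_0^2d^3}.
$$

The first estimate completes the proof of Theorem 5.

The second estimate shows that the theorem is sharp. Suppose that $N$ is comparable to $(R/d)^3$, as for a cubic lattice, and put $\beta=N/(k_0R)^2$. With the window of Theorem 5, the distance to the Cauchy law is of exact order $1/\beta$ throughout the range $1\le\beta\le(k_0d)^{3/2}$.

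### 7.2. Random clouds at a fixed wave number

Replacing $k_0$ by $k=\tau k_0$ is the same as dilating the points by $\tau$ about the centre of the cube. The uniform laws on the cube and on its dilate differ in total variation by at most $3|\tau-1|$. We can therefore couple the two clouds so that on average at most $3N|\tau-1|$ points differ. Interlacing gives

$$
|\langle F_k(\lambda)\rangle-\langle F_{k_0}(\lambda)\rangle|\le3\Delta/k_0
$$

throughout the window. Moreover,

$$
\langle\varepsilon_\Delta\rangle\le\rho\int\frac{d^3r}{k_0^2r^2(1+\Delta^2r^2)}=\frac{2\pi^2\rho}{k_0^2\Delta}.
$$

We average the upper bound of Theorem 5 over the positions, with $R=\sqrt3L/2$ and $\Delta=\sqrt{\rho/k_0}$. This gives the upper bound of Theorem 6. If this $\Delta$ exceeds $k_0/2$, that bound is trivial.

The lower bound follows from $\langle\operatorname{var}\hat C\rangle\lesssim\beta$ by the tail argument of section 7.1. Convergence in probability follows from section 3.

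## 8. Applications

### 8.1. Superradiant bursts

Consider $N$ fully excited two-level atoms with decay rate $\Gamma_0$, in the scalar Markovian model. The initial slope of the total emission rate is $N\Gamma_0^2(\operatorname{var}\hat S-1)$ [7, 8]. By Theorem 1, the largest number of atoms that can be placed in $LK$ without an initial rise of the emission is

$$
N_{\max}=(1+o(1))\frac{2(k_0L)^2}{E(K)},\qquad k_0L\to\infty .
$$

It is thus fixed by the Riesz capacity $1/E(K)$ of the container. For a ball, $N_{\max}\sim(k_0R)^2$, whereas counting modes would allow twice as many atoms.

Since $\operatorname{Tr}\hat S^2\le N\lambda_{\max}$, the largest eigenvalue of $\hat S$ is also at least $1+(1-o(1))\beta_K$ for every arrangement covered by Theorem 1.

### 8.2. Replacing a cloud by a continuous medium

The operator $\sum_je_{\mathbf r_j}e_{\mathbf r_j}^\dagger$ has the same nonzero eigenvalues as $\hat S$. A common approximation replaces it by $\rho\int_Ve_{\mathbf r}e_{\mathbf r}^\dagger\,d^3r$. The squared Hilbert–Schmidt error of this replacement is exactly $ND$. By Theorem 2, ordering a dilute sample removes at most a fraction $0.8\sqrt{\rho\lambda_0^3}$ of the error of a random one.

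### 8.3. Collective Lamb shifts

Suppose that $k_0d\gg1$ and $N\gg(k_0R)^2$. By Theorem 5, on average over dilations of relative size $(k_0d)^{-3/2}$, about half of the eigenvalues of $\hat C$ exceed one in modulus. This holds for crystals and optimized arrays alike, although every element of $\hat C$ is at most $1/(k_0d)$ in modulus. No such arrangement can keep nearly all collective shifts small throughout that range of dilations.

## 9. Conclusion

For scalar waves and $N\gg k_0L\gg1$, the variance found in [2] for random points is the smallest one compatible with their coarse-grained density. Minimizing over that density gives a sharp bound for every container. In a ball, the optimal random cloud obeys the Marchenko–Pastur law at every fixed $\beta$. The Cauchy law proposed in [2] holds for dilute, thick uniform clouds, and also for thick, well-separated deterministic arrangements after a narrow average over the wave number.

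We have not shown that this average can be removed for deterministic arrangements, nor that the term $\sqrt{\rho\lambda_0^3}$ in Theorem 6 is optimal. Vector waves remain to be treated.
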